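\documentclass[journal,twocolumn,final]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\qd}{qd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Structured Equilibrium Theorem for Dynamic Games with Dependent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-horizon game of Heydaribeni and Anastasopoulos, in which actions are public and private signals are independent conditionally on a hidden state $V$. Their main theorem says that a solution of a backward fixed point equation in private and public beliefs yields a perfect Bayesian equilibrium. We derive it from a single one-period identity, which replaces the three belief lemmas and the Markov decision process of the original proof. Where Bayes' rule leaves an update undefined, we allow any choice under which the public belief still comes from a distribution on signal histories. The customary choice qualifies, and the theorem is false for unrestricted choices. Their two theorems on the Linear Quadratic Gaussian (LQG) game then follow by Gaussian conditioning and completing a square, without augmented Kalman filters and with singular covariances allowed. As in the original, the equilibrium statements assume a solution of the fixed point equation, which in the LQG case includes a concavity condition.
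\end{abstract}

\section{Introduction}

When several players learn privately about the same unknown state, each of them must predict the others' actions, and hence the others' beliefs. It is not evident that a player can do so while remembering only her own belief about the state.

Heydaribeni and Anastasopoulos~\cite{HeAn20} showed that she can, if actions are public and signals are independent given the state $V$. They pair each private belief $\xi^i_t$ on $V$ with a conditional public belief $\pi^i_t(d\xi^i|v)$, the distribution of that private belief for an observer who is told $V$ and sees the actions. Their main result \cite[Theorem~1]{HeAn20} is that strategies based on $(\xi^i_t,\pi_t)$ form a perfect Bayesian equilibrium (PBE) whenever they solve a certain fixed point equation in each period. Their proof first obtains conditional independence by factoring integrals over entire signal histories. It then derives the two belief updates in separate lemmas, and finally shows that each player faces a Markov decision process (MDP).

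In this paper we give a shorter proof. The idea is to reverse the order in which an opponent's belief and action are drawn. Given $V$, draw her action first and her belief second. Everything that player $i$ observes in a period can then be drawn before any opponent's belief, so conditioning on it changes the law of $V$ and leaves a product of one factor per opponent. This identity propagates the product form of beliefs by one period, whatever action player $i$ takes. Sequential rationality follows from one displayed inequality.

The proof also constructs beliefs at histories off the equilibrium path, which \cite{HeAn20} leaves implicit. The update formulas of \cite{HeAn20} are undefined when a denominator vanishes. We accept any completion under which $\pi^j_t$ is induced by a distribution on the signals of player $j$. This is no restriction where the formulas are defined, and it cannot be dropped elsewhere (Section~\ref{sec:disc}). Our other standing assumptions are measurability and existence of the expectations involved.

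The saving is largest in the LQG game. The proof of Gaussianity in \cite[Appendix~E]{HeAn20} runs $N+1$ Kalman filters, whose states stack $V$ with the players' estimates, inside a three-part induction. After the reversal, it suffices to condition two Gaussian vectors per player, each of the dimension of $V$. The linear equilibrium is verified in \cite[Appendix~F]{HeAn20} by a second MDP argument and a long block-matrix expansion. Here it is a special case of the main theorem, assuming as in \cite{HeAn20} that a matrix fixed point equation and a concavity condition hold. Our three theorems are numbered as in \cite{HeAn20}, and no result of that paper is used.

\subsection{Literature Review}

Beliefs that factor across players are classical for independent types~\cite{FuTi91}. For independent Markov types, Ouyang, Tavafoghi and Teneketzis~\cite{OuTaTe17} and Vasal, Sinha and Anastasopoulos~\cite{VaSiAn19} construct PBE by a backward fixed point recursion followed by a forward belief recursion. Vasal and Anastasopoulos treat an LQG version in~\cite{VaAn16}. In~\cite{VaAn22} they let each player observe her own independent state through noise, which leads to public beliefs on private beliefs. General conditions for compressing information in games are given in~\cite{TaOuTe18,TaSuTe24}. Babichenko~\cite{Ba26} handles belief hierarchies in continuous-time LQG games through beliefs on the primitive shocks.

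The closest work is \cite{HeAn20} and its conference version~\cite{HeAn19}, which covers the LQG case and also uses stacked Kalman filters. We know of no other proof of these theorems. The conditional public belief, the update maps and the fixed point equations are due to these authors. So is the product formula~\eqref{eq:product}, which they deduce from their lemmas in \cite[Section~IV-C]{HeAn20}. Our contribution is to make that formula the sole induction hypothesis and to obtain all three theorems from its induction step.

The tools are standard. Given $V$, a player's signals serve as private randomization, and our reversal is the step that turns a mixed strategy into a behavior strategy in Kuhn's theorem~\cite{Ku53}. The final induction is the usual proof of the one-shot deviation principle~\cite{HeJaSl96}, and the LQG calculation is the usual certainty equivalence argument.

Sections~\ref{sec:model} and~\ref{sec:sol} give the model and the solution concept. Section~\ref{sec:spbe} states the main theorem, Section~\ref{sec:lqg} treats the LQG game, Section~\ref{sec:ex} solves an example, and Section~\ref{sec:con} concludes. The proofs are in the Appendices.

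\subsection{Notation}

Superscripts index players, subscripts index time, and $-i$ stands for the players other than $i$. For kernels, the superscript $-i$ denotes the product over $j\ne i$. The set of probability measures on $\mathcal S$ is $\Delta(\mathcal S)$. Matrices are bold. We write $\mat A'$ for the transpose, $\mat A^\dagger$ for the Moore--Penrose inverse, $[a;b]$ for vertical stacking, and $\mathfrak D(\cdot)$ for a block diagonal matrix. Also, $\qd(\mat A;u)=u'\mat Au$.

States, signals and actions lie in standard Borel spaces. All strategies and belief updates are assumed jointly measurable in the history and their other arguments. We use the existence of conditional distributions~\cite[Prop.~7.27]{BeSh78}: a probability kernel on such spaces factors as $P(du,dy|s)=P(dy|s)P(du|s,y)$, where the last factor is jointly measurable. For each $s$, that factor is unique up to a $P(dy|s)$-null set.

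\section{Model}\label{sec:model}

The players $\cN=\{1,\dots,N\}$ interact in periods $t=1,\dots,T$. A hidden state $V\sim Q_V$ is drawn once. In period $t$, given everything drawn earlier, the signal profile $X_t$ has law
\begin{equation}
Q_X(dx|v,a_{t-1})=\prod_{i\in\cN}Q^i_X(dx^i|v,a_{t-1}),
\end{equation}
where $a_0$ is a fixed dummy value. The full history is $h_t=(v,x_{1:t},a_{1:t-1})$, of which player $i$ sees $h^i_t=(x^i_{1:t},a_{1:t-1})$. The players then independently draw actions $A^i_t\in\mathcal A^i$ from their strategies $\beta^i_t(\cdot|h^i_t)$. Player $i$ maximizes the expectation of $\sum_t r^i_t(V,A_t)$ and does not see her rewards during play.

\section{Solution Concept}\label{sec:sol}

A belief system $\mu$ assigns to every $h^i_t$ a law $\mu^i_t(\cdot|h^i_t)$ for the unseen part $(V,X^{-i}_{1:t})$ of the history. We call it \emph{consistent} with $\beta$ if $\mu^i_1$ is a conditional law given $X^i_1$ and the following holds for every $h^i_t$ and every action $a^i_t$. When the history is drawn from $\mu^i_t(\cdot|h^i_t)$, player $i$ plays $a^i_t$ and the others follow $\beta$, the belief $\mu^i_{t+1}$ is a conditional law of $(V,X^{-i}_{1:t+1})$ given the new observation $(A^{-i}_t,X^i_{t+1})$. This implies the requirement of \cite{HeAn20} that Bayes' rule be applied, on or off the path, to each observation of positive probability.

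The pair $(\beta,\mu)$ is a PBE if $\mu$ is consistent with $\beta$ and
\begin{equation}\label{eq:sr}
\E^{\beta}_{\mu}\Big[\sum_{n=t}^T r^i_n\,\Big|\,h^i_t\Big]\ge
\E^{\tilde\beta^i\beta^{-i}}_{\mu}\Big[\sum_{n=t}^T r^i_n\,\Big|\,h^i_t\Big]
\end{equation}
for all $i$, $t$, $h^i_t$ and $\tilde\beta^i$, where $r^i_n=r^i_n(V,A_n)$. As is implicit in \cite{HeAn20}, the left side is assumed to exist. It is compared with every deviation for which the right side exists in $[-\infty,\infty]$.

\section{Structured PBE}\label{sec:spbe}

A private belief $\xi^i$ is a law for $V$. A conditional public belief $\pi$ is a vector of kernels $\pi^j(d\xi^j|v)$. A structured profile selects partial strategies $\gamma_t=\theta_t(\pi_t)$ and lets player $i$ draw her action from $\gamma^i_t(\cdot|\xi^i_t)$. We define $\xi^i_t$ and $\pi_t$ by a recursion. Their meaning as conditional laws will be a consequence.

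\subsection{Belief Update}

Fix $\pi$ and $\gamma$. For each player $j$, reverse the order of belief and action:
\begin{equation}\label{eq:rev}
\pi^j(d\xi^j|v)\,\gamma^j(da^j|\xi^j)=\ell^j(da^j|v)\,\rho^j(d\xi^j|v,a^j).
\end{equation}
Here $\ell^j$ is the marginal of the action and $\rho^j$ is a conditional law of the belief. Next, for fixed $\xi^i$ and $a^i$, reverse the order of the state and the observation of player $i$:
\begin{multline}\label{eq:bayes}
\xi^i(dv)\,\ell^{-i}(da^{-i}|v)\,Q^i_X(dx^i|v,a)\\
=p^i(da^{-i},dx^i)\,\xi^i_+(dv).
\end{multline}
Here $p^i$ is the marginal of the observation, and the conditional law $\xi^i_+$ defines the private update $F^i(\xi^i,\pi,\gamma,a,x^i)$. Finally, the public update $F^j_\pi(\pi,\gamma,a)(\cdot|v)$ is the image of
\begin{equation}\label{eq:push}
\rho^j(d\xi^j|v,a^j)\,Q^j_X(dx^j|v,a)
\end{equation}
under $(\xi^j,x^j)\mapsto F^j(\xi^j,\pi,\gamma,a,x^j)$. Written as ratios of densities, these are the maps $F^i$ and $F_\pi$ of \cite{HeAn20}.\footnote{The denominator in \cite[Lemma~3]{HeAn20} must be read as conditional on $v$, like its numerator.}

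Let $\xi^j_1$ be the posterior of $V$ given $x^j_1$, and let $\pi^j_1(\cdot|v)$ be its law under $Q^j_X(\cdot|v,a_0)$. Set
\begin{subequations}\label{eq:rec}
\begin{align}
\xi^j_{t+1}&=F^j(\xi^j_t,\pi_t,\gamma_t,a_t,x^j_{t+1}),\\
\pi_{t+1}&=F_\pi(\pi_t,\gamma_t,a_t).
\end{align}
\end{subequations}
This defines $\pi_t$ as a function of $a_{1:t-1}$ and $\xi^j_t$ as a function of $h^j_t$, at all histories. We write $\Xi^j_t$ for the corresponding random belief.

The conditional laws above can be chosen freely on null sets, but $\pi^j_t$ should remain a belief about $\Xi^j_t$. We call the public beliefs \emph{realizable} if, for each $j$ and $t$, there is a kernel $\lambda^j_t(dx^j_{1:t}|v,a_{1:t-1})$ under which $\Xi^j_t$ has law $\pi^j_t(\cdot|v)$, for all $v$ and $a_{1:t-1}$.

The ratio formulas of \cite{HeAn20} have this property automatically. They take $\rho^j=w\,\pi^j$, with the density ratio $w=\gamma^j(a^j|\xi^j)/\ell^j(a^j|v)$. So we may take $\lambda^j_1=Q^j_X$ and
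\begin{equation}\label{eq:lift}
\lambda^j_{t+1}=w\,\lambda^j_t(dx^j_{1:t}|v,a_{1:t-1})\,Q^j_X(dx^j_{t+1}|v,a_t),
\end{equation}
with $w$ evaluated at $\xi^j_t$. This remains valid under the customary convention of ignoring an impossible action~\cite{VaSiAn19}, that is, $w=1$ when the denominator is not in $(0,\infty)$.

\begin{lemma}[Product Form of Beliefs]\label{lm:product}
Let $\beta^i_t(\cdot|h^i_t)=\gamma^i_t(\cdot|\xi^i_t)$, where $\gamma_t$ is any function of $a_{1:t-1}$, and let the public beliefs be realizable. There is a belief system $\mu$, consistent with $\beta$, such that at every $h^i_t$ the law of $(V,\Xi^{-i}_t)$ under $\mu^i_t(\cdot|h^i_t)$ is
\begin{equation}\label{eq:product}
\xi^i_t(dv)\prod_{j\ne i}\pi^j_t(d\xi^j|v).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

\subsection{Equilibrium Strategies}

Given $\theta$ and real-valued functions $J^i_t$ with $J^i_{T+1}=0$, put $\gamma^*=\theta_t(\pi)$ and
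\begin{multline}\label{eq:q}
q^i_t(\pi,\xi^i,a^i)=\E\big[r^i_t(V,A)\\
+J^i_{t+1}\big(F_\pi(\pi,\gamma^*,A),F^i(\xi^i,\pi,\gamma^*,A,X^i)\big)\big].
\end{multline}
Here $A^i=a^i$, and $(V,A^{-i},X^i)$ has the law~\eqref{eq:bayes} formed with $\gamma^*$. Both terms are assumed integrable.

\begin{theorem}\label{thm:main}
Suppose that the public beliefs generated by $\gamma^*_t=\theta_t(\pi_t)$ are realizable. Suppose also that for all $i$ and $t$, and every pair $(\pi_t,\xi^i_t)$ generated by some history, on or off the path,
\begin{subequations}\label{eq:fp}
\begin{align}
\gamma^{*,i}_t(\cdot|\xi^i_t)&\in\arg\max_{\sigma\in\Delta(\mathcal A^i)}\int q^i_t(\pi_t,\xi^i_t,a^i)\,\sigma(da^i),\\
J^i_t(\pi_t,\xi^i_t)&=\max_{\sigma\in\Delta(\mathcal A^i)}\int q^i_t(\pi_t,\xi^i_t,a^i)\,\sigma(da^i).
\end{align}
\end{subequations}
Then the structured profile $\beta^i_t(\cdot|h^i_t)=\gamma^{*,i}_t(\cdot|\xi^i_t)$ and the beliefs of Lemma~\ref{lm:product} form a PBE. The reward-to-go of player $i$ at $h^i_t$ is $J^i_t(\pi_t,\xi^i_t)$.
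\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Equation~\eqref{eq:fp} is the fixed point equation of \cite[Theorem~1]{HeAn20}. The deviations covered by the theorem may be randomized and may depend on the whole of $h^i_t$.

\subsection{Discussion}\label{sec:disc}

Consistent beliefs are conditional laws under $\beta$. Lemma~\ref{lm:product} therefore shows that $\xi^i_t$ is the law of $V$ given $h^i_t$. Now add a spectator with one action and constant signals, which changes nobody's update. The lemma applied to her shows that $\prod_j\pi^j_t(\cdot|v)$ is the law of $\Xi_t$ given $(v,a_{1:t-1})$. Thus our recursively defined beliefs are those that \cite{HeAn20} defines by conditioning.

Realizability cannot be dropped. Let $V$ be uniform on $\{0,1\}$, let signals be constant, and let two players choose from $\{0,\frac12,1\}$ in two periods. In period 1 rewards are zero and both are told to play $0$. In period 2 the rewards are $-(a^1-v)^2$ and $-(a^2-a^1)^2$. Keep the private beliefs uniform at all histories, so that player 1 always plays $\frac12$ in period 2. Suppose that after an unexpected action $\pi^1_2$ declares her certain that $V=1$. The solution of~\eqref{eq:fp} over all beliefs then has player 2 play $1$, which is optimal under no belief on histories.

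\section{LQG Model}\label{sec:lqg}

Now let $V\sim N(0,\mat\Sigma)$ in $\mathbb R^{N_v}$ and $X^i_t=V+W^i_t$, where $V$ and all the noises $W^i_t\sim N(0,\mat Q^i)$ are independent. Actions lie in $\mathbb R^{N_a}$, and $r^i_t(v,a)=\qd(\mat R^i_t;[v;a])$ with $\mat R^i_t$ symmetric. Any of the covariance matrices may be singular.

We use the Gaussian conditioning formula~\cite{AnMo79}. If $U\sim N(u,\mat P)$ and $Y$ is $\mat HU$ plus independent $N(0,\mat S)$ noise, then a conditional law of $U$ given $Y=y$ is
\begin{equation}\label{eq:gauss}
N\big(u+\mat K(y-\mat Hu),\,(\mat I-\mat K\mat H)\mat P\big),
\end{equation}
where $\mat K=\cK(\mat P,\mat H,\mat S):=\mat P\mat H'(\mat H\mat P\mat H'+\mat S)^\dagger$. We take this version for every $y$, which fixes the updates off the path.

\subsection{Equilibrium Beliefs}

\begin{theorem}\label{thm:gauss}
Suppose that the players use $a^i_t=\mat L^i_t\hat v^i_t+m^i_t$, where $\hat v^i_t$ is the mean of $\xi^i_t$ and $\mat L^i_t,m^i_t$ are public, that is, functions of $a_{1:t-1}$. Then $\xi^i_t=N(\hat v^i_t,\mat\Sigma^i_t)$ at every history, and under $\pi^i_t(\cdot|v)$ the private belief is $N(\hat V^i_t,\mat\Sigma^i_t)$ with
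\begin{equation}
\hat V^i_t\sim N(\mat E^i_tv+f^i_t,\mat C^i_t).
\end{equation}
The quantities $\mat\Sigma^i_t,\mat E^i_t,\mat C^i_t,f^i_t$ are public, and the public beliefs are realizable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

The proof gives the following recursion. It starts from
\begin{equation}\label{eq:init}
\begin{gathered}
\mat E^i_1=\cK(\mat\Sigma,\mat I,\mat Q^i),\quad \hat v^i_1=\mat E^i_1x^i_1,\quad f^i_1=0,\\
\mat\Sigma^i_1=(\mat I-\mat E^i_1)\mat\Sigma,\quad \mat C^i_1=\mat E^i_1\mat Q^i\mat E^{i\prime}_1.
\end{gathered}
\end{equation}
Omitting the subscript $t$, put $y^i=a^i-m^i-\mat L^if^i$ and
\begin{align*}
\mat H^i&=[(\mat L^j\mat E^j)_{j\ne i};\,\mat I],\\
\mat S^i&=\mathfrak D\big((\mat L^j\mat C^j\mat L^{j\prime})_{j\ne i},\mat Q^i\big),\\
\mat K^i&=\cK(\mat C^i,\mat L^i,\mat 0),\qquad \mat D^i=\mat I-\mat K^i\mat L^i,\\
\mat G^i&=\cK(\mat\Sigma^i,\mat H^i,\mat S^i),\quad\ \ \mat B^i=\mat I-\mat G^i\mat H^i.
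\end{align*}
Split $\mat G^i=[\mat G^i_y\ \ \mat G^i_x]$ to match $[y^{-i};x^i_{t+1}]$. Then
\begin{subequations}\label{eq:upd}
\begin{align}
\hat v^i_{t+1}&=\mat B^i\hat v^i+\mat G^i_yy^{-i}+\mat G^i_xx^i_{t+1},\label{eq:v}\\
\mat\Sigma^i_{t+1}&=\mat B^i\mat\Sigma^i,\label{eq:S}\\
\mat E^i_{t+1}&=\mat B^i\mat D^i\mat E^i+\mat G^i_x,\label{eq:E}\\
\mat C^i_{t+1}&=\mat B^i\mat D^i\mat C^i\mat B^{i\prime}+\mat G^i_x\mat Q^i\mat G^{i\prime}_x,\\
f^i_{t+1}&=\mat B^i(f^i+\mat K^iy^i)+\mat G^i_yy^{-i}.\label{eq:f}
\end{align}
\end{subequations}
Write $\Gamma_t=(\mat\Sigma^i_t,\mat E^i_t,\mat C^i_t)_{i\in\cN}$. The pair $(\Gamma_t,f_t)$ determines $\pi_t$ and is determined by it. It is contained in the public summary of \cite{HeAn20}, whose covariance matrices have $\mat\Sigma^i_t$ and $\mat C^i_t$ as diagonal blocks. Note that $\Gamma_{t+1}$ depends only on $\Gamma_t$ and $\mat L_t$.

\subsection{Linear Structured PBE}

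Fix matrices $\mat\Lambda^i_t=[\mat L^i_t\ \ \mat M^i_t\ \ \bar m^i_t]$ for all $i$ and $t$, and consider the profile
\begin{equation}\label{eq:lin}
a^i_t=\mat\Lambda^i_tz^i_t,\qquad z^i_t=[\hat v^i_t;f_t;1].
\end{equation}
Thus $m^i_t=\mat M^i_tf_t+\bar m^i_t$, and the sequence $\Gamma_t$ is deterministic.

Given $z=[\hat v^i;f;1]$ and any action $a^i$, let $\bar a$ be the action profile that player $i$ expects:
\begin{equation*}
\bar a^i=a^i,\qquad \bar a^j=\mat\Lambda^j_t[\mat E^j_t\hat v^i+f^j;f;1]\quad(j\ne i).
\end{equation*}
Let $\bar f$ be the vector $f_{t+1}$ given by~\eqref{eq:f} when $f_t=f$ and $a_t=\bar a$. Both $\bar a$ and $\bar f$ are linear in $[a^i;z]$. We can therefore define symmetric matrices backward from $\mat Z^i_{T+1}=\mat 0$ by
\begin{subequations}\label{eq:back}
\begin{align}
\qd(\mat\Omega^i_t;[a^i;z])&=\qd(\mat R^i_t;[\hat v^i;\bar a])\nonumber\\
&\quad+\qd(\mat Z^i_{t+1};[\hat v^i;\bar f;1]),\label{eq:Om}\\
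\qd(\mat Z^i_t;z)&=\qd(\mat\Omega^i_t;[\mat\Lambda^i_tz;z]).\label{eq:Z}
\end{align}
\end{subequations}
The subscripts $a$ and $z$ select the corresponding blocks of $\mat\Omega^i_t$.

\begin{theorem}\label{thm:lin}
Suppose that, for all $i$ and $t$,
\begin{equation}\label{eq:lfp}
(\mat\Omega^i_t)_{aa}\mat\Lambda^i_t+(\mat\Omega^i_t)_{az}=\mat 0,\qquad(\mat\Omega^i_t)_{aa}\preceq\mat 0.
\end{equation}
Then the profile~\eqref{eq:lin}, with the Gaussian beliefs of Theorem~\ref{thm:gauss}, is a structured PBE. The reward-to-go of player $i$ is $\qd(\mat Z^i_t;z^i_t)+c^i_t$, where $c^i_t$ is a constant.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lin}.
\end{IEEEproof}

Up to a constant, \eqref{eq:Om} is the objective that is expanded block by block in \cite[Appendix~F]{HeAn20}.\footnote{One sign there needs correcting. The block $(\hat{\mat G}^i_{t+1})_{\hat v^i,f^{-i}}$ must carry a minus sign, as the formula for $d^{i,i}_{k+1}$ in \cite[Appendix~E]{HeAn20} shows.} The construction there requires~\eqref{eq:lfp} and, in addition, invertibility of $(\mat\Omega^i_t)_{aa}$. Since $\mat\Omega^i_t$ depends only on $\Gamma_t$, $\mat\Lambda_t$ and $\mat Z^i_{t+1}$, one may try to solve~\eqref{eq:lfp} backward with $\Gamma_t$ as a parameter and then compute $\Gamma_t$ forward. This is the algorithm of \cite{HeAn20}, and Theorem~\ref{thm:lin} applies to its output.

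The hypothesis that a solution exists is needed. Take $T=1$, two players who observe a scalar $V\sim N(0,1)$ exactly, and rewards $-(a^1-a^2-v)^2$ and $-(a^2-a^1)^2$. A linear equilibrium would need both $\mat L^1=\mat L^2+1$ and $\mat L^2=\mat L^1$.

\section{Example}\label{sec:ex}

The formulas are short enough to solve by hand a game that is computed numerically in \cite[Section~VI-A, Case~2]{HeAn20}. All variables are scalar, $N=T=2$, $\mat\Sigma=\mat Q^1=\mat Q^2=1$, and
\begin{equation*}
r^i_t(v,a)=a^iv+\tfrac12a^1a^2-(a^i)^2.
\end{equation*}
Try $a^i_1=L\hat v^i_1$ with $L\ne0$. Equations~\eqref{eq:init} and~\eqref{eq:upd} give $\mat E^i_1=\frac12$, $\mat E^i_2=\frac14$ and $f^i_2=(a^1_1+a^2_1)/(2L)$.

Let $j$ be the opponent of $i$. In period 2 the first-order condition is $a^i=\frac12\hat v^i+\frac14\bar a^j$, whose solution is
\begin{equation*}
a^i_2=\tfrac8{15}\hat v^i_2+\tfrac8{225}(f^i_2+4f^j_2).
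\end{equation*}
The form $\qd(\mat Z^i_2;z^i_2)$ is the square of this expression. In period 1 only $f_1=0$ occurs, so~\eqref{eq:fp} needs to be checked only there. The objective~\eqref{eq:Om} is
\begin{equation*}
\Big(1+\frac L4\Big)a^i\hat v^i-(a^i)^2+\Big(\frac{26}{45}\hat v^i+\frac{4}{45L}a^i\Big)^2.
\end{equation*}
It is maximized by $a^i=L\hat v^i$ for all $\hat v^i$ exactly when
\begin{equation*}
945L^2-540L-64=0,\qquad |L|\ge\tfrac4{45}.
\end{equation*}
The root $L\approx0.6722$ and the period 2 coefficients $0.5333$, $0.0356$ and $0.1422$ agree with the values in \cite{HeAn20}. The other root, $L\approx-0.1008$, also satisfies the inequality and gives a second linear PBE.

\section{Conclusion}\label{sec:con}

Drawing each opponent's action before her belief shows in one step that the product form of beliefs persists. With realizable public beliefs, this suffices to turn any solution of the fixed point equation of \cite{HeAn20} into a PBE. In the LQG game the same step is an explicit Gaussian calculation. We have not addressed the question of which games admit a solution of the fixed point equations.

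\appendices

\section{Proof of Lemma~\ref{lm:product}}\label{app:product}

For $t=1$ take $\mu^i_1=\xi^i_1(dv)\,Q^{-i}_X(dx^{-i}_1|v,a_0)$. Suppose that $\mu^i_t$ satisfies~\eqref{eq:product} at every history. Fix $h^i_t$ and an arbitrary action $a^i$. The opponents use their signals only through $\Xi^{-i}_t$, so the law of $(V,\Xi^{-i}_t,A^{-i}_t,X_{t+1})$ is
\begin{align}
&\xi^i_t(dv)\,\pi^{-i}_t(d\xi^{-i}|v)\,\gamma^{-i}_t(da^{-i}|\xi^{-i})\,Q_X(dx|v,a)\nonumber\\
&\quad=\xi^i_t(dv)\,\ell^{-i}(da^{-i}|v)\,Q^i_X(dx^i|v,a)\,\textstyle\prod_{j\ne i}\kappa^j\nonumber\\
&\quad=p^i(da^{-i},dx^i)\,\xi^i_{t+1}(dv)\,\textstyle\prod_{j\ne i}\kappa^j,\label{eq:key}
\end{align}
where $\kappa^j=\kappa^j(d\xi^j,dx^j|v,a)$ is the kernel~\eqref{eq:push}. The two equalities are~\eqref{eq:rev} and~\eqref{eq:bayes}. By definition, $F^j$ carries $\kappa^j$ to $\pi^j_{t+1}(\cdot|v)$. Hence~\eqref{eq:product} at time $t+1$ is a conditional law of $(V,\Xi^{-i}_{t+1})$ given $(A^{-i}_t,X^i_{t+1})$.

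Let $\mu^i_{t+1}$ be any jointly measurable conditional law of $(V,X^{-i}_{1:t+1})$ given that observation. By uniqueness of conditional laws, the measurable set of histories where it violates~\eqref{eq:product} is $p^i$-null for each $(h^i_t,a^i)$. On that set, replace it by
\begin{equation*}
\xi^i_{t+1}(dv)\prod_{j\ne i}\lambda^j_{t+1}(dx^j_{1:t+1}|v,a_{1:t}).
\end{equation*}
The result is still a conditional law, and by realizability it satisfies~\eqref{eq:product} everywhere.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lm:product} provides consistent beliefs. Fix $i$ and $\tilde\beta^i$, and let $U_t(h^i_t)$ be the right side of~\eqref{eq:sr}. We show by backward induction that $U_t(h^i_t)\le J^i_t(\pi_t,\xi^i_t)$ wherever $U_t$ exists, with equality if $\tilde\beta^i=\beta^i$. Both sides vanish at $T+1$. For $t\le T$,
\begin{align*}
U_t(h^i_t)&=\int\E\big[r^i_t+U_{t+1}(H^i_{t+1})\,\big|\,h^i_t,a^i\big]\,\tilde\beta^i_t(da^i|h^i_t)\\
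&\le\int q^i_t(\pi_t,\xi^i_t,a^i)\,\tilde\beta^i_t(da^i|h^i_t)\le J^i_t(\pi_t,\xi^i_t).
\end{align*}
The equality follows from consistency and Fubini's theorem, which also shows that $U_{t+1}(H^i_{t+1})$ exists almost surely. The first inequality uses the induction hypothesis and~\eqref{eq:rec}, because $(V,A^{-i}_t,X^i_{t+1})$ has the law~\eqref{eq:bayes} by~\eqref{eq:product} and~\eqref{eq:rev}. The second inequality is~\eqref{eq:fp}. Both are equalities when $\tilde\beta^i=\beta^i$, and~\eqref{eq:sr} follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

At $t=1$, formula~\eqref{eq:gauss} gives~\eqref{eq:init}. Assume the Gaussian forms at time $t$. We evaluate~\eqref{eq:rev}, \eqref{eq:bayes} and~\eqref{eq:push} in turn.

In~\eqref{eq:rev}, observing $A^j$ amounts to observing $Y^j=\mat L^j(\hat V^j-f^j)$. Hence $\ell^j$ and, by~\eqref{eq:gauss}, $\rho^j$ are given by
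\begin{align*}
\ell^j:\quad Y^j&\sim N(\mat L^j\mat E^jv,\ \mat L^j\mat C^j\mat L^{j\prime}),\\
\rho^j:\quad \hat V^j&\sim N(\mat D^j\mat E^jv+f^j+\mat K^jy^j,\ \mat D^j\mat C^j).
\end{align*}
In~\eqref{eq:bayes}, therefore, $[Y^{-i};X^i]$ is $\mat H^iV$ plus independent $N(0,\mat S^i)$ noise, and $V\sim N(\hat v^i,\mat\Sigma^i)$. A second use of~\eqref{eq:gauss} gives a Gaussian posterior with mean~\eqref{eq:v} and covariance~\eqref{eq:S}. For~\eqref{eq:push}, substitute independent vectors $\hat V^i\sim\rho^i$ and $X^i\sim N(v,\mat Q^i)$ into~\eqref{eq:v}. The result is Gaussian, with the parameters~\eqref{eq:E}--\eqref{eq:f}.

It remains to realize $\pi^j_t$, which we do with Gaussian laws, starting from $\lambda^j_1=N(v,\mat Q^j)$. For fixed $a_{1:t-1}$, equation~\eqref{eq:v} shows that $\hat v^j_t=\mat\Phi x^j_{1:t}+\phi$ is affine in the signals. If $\lambda^j_t$ realizes $\pi^j_t$ and has covariance $\mat P$, then $\mat C^j=\mat\Phi\mat P\mat\Phi'$, and so
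\begin{equation*}
\mat\Phi\,\cK(\mat P,\mat L^j\mat\Phi,\mat 0)=\mat K^j.
\end{equation*}
Thus, for every $a^j$, conditioning $\lambda^j_t$ on $A^j=a^j$ by~\eqref{eq:gauss} gives a Gaussian law under which $\hat V^j$ has law $\rho^j$. Appending an independent $N(v,\mat Q^j)$ signal gives $\lambda^j_{t+1}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

We verify~\eqref{eq:fp} with $J^i_t=\qd(\mat Z^i_t;z^i_t)+c^i_t$, choosing the constants backward from $c^i_{T+1}=0$. Fix $a^i$ and $z=[\hat v^i;f;1]$. Under~\eqref{eq:bayes}, the vector $[V;Y^{-i};X^i]$ is Gaussian with mean $[\hat v^i;\mat H^i\hat v^i]$, and its covariance does not depend on $(a^i,z)$.

By~\eqref{eq:v} and~\eqref{eq:f}, the covariances of $[V;A]$ and $[\hat V^i_{t+1};f_{t+1};1]$ do not depend on $(a^i,z)$ either. Their means are $[\hat v^i;\bar a]$ and $[\hat v^i;\bar f;1]$, where we used $\mat B^i+\mat G^i\mat H^i=\mat I$. Since $\E\qd(\mat A;U)=\qd(\mat A;\E U)+\tr(\mat A\Cov U)$, there is a constant $c^i_t$ such that
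\begin{align*}
q^i_t&=\qd(\mat\Omega^i_t;[a^i;z])+c^i_t\\
&=\qd(\mat Z^i_t;z)+c^i_t+\qd\big((\mat\Omega^i_t)_{aa};\,a^i-\mat\Lambda^i_tz\big).
\end{align*}
The second line expands the first around $a^i=\mat\Lambda^i_tz$. The cross term vanishes by the equation in~\eqref{eq:lfp}, and the last term is nonpositive by the inequality. Hence $a^i=\mat\Lambda^i_tz$ is a maximizer with value $J^i_t$, which is~\eqref{eq:fp}.

The public beliefs are realizable by Theorem~\ref{thm:gauss}. From any history, all later actions under~\eqref{eq:lin} are affine in the Gaussian vector $(V,\hat V^{-i}_t)$ and the later noises, so the left side of~\eqref{eq:sr} is finite. Theorem~\ref{thm:main} now applies.\hfill$\blacksquare$

\end{document}
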